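# Matrix decomposition with a binary factor: the quadratic cost of dropping consecutive ones

Claude

*Autonomous unpublished manuscript*

**Abstract**
Many data mining methods approximate an $n\times m$ matrix $X$ by a product $WS$, where $W$ is real and $S$ is binary with $k$ rows. When the ones in each row of $S$ must be consecutive, the optimal error is inapproximable with $k$ rows, but it can be matched in polynomial time with $2k-1$ rows. We show that without this restriction the number of rows that an efficient algorithm needs is essentially quadratic. We give a deterministic polynomial-time algorithm that, for every $X$, uses $\mathcal O(k^2+k\log m)$ binary rows and has error at most that of the best decomposition with $k$ rows. Conversely, under the learning with errors assumption with subexponential modulus, $k^{2-\epsilon}$ rows give no finite approximation guarantee, even for $n=1$. The best approximation ratio for the number of rows is then $m^{1/2\pm o(1)}$. We also show that such a lower bound cannot be an NP-hardness result unless NP = coNP. The same methods give a polynomial lower bound for rows with $\ell$ segments of ones, and nearly matching bounds for the minimum generating set problem.

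**Keywords** Matrix decomposition · Binary components · Bicriteria approximation · Lattice reduction · Learning with errors

## 1 Introduction

A decomposition $X\approx WS$ with a binary $S$ explains each column of $X$ as the sum of a subset of $k$ shared vectors. This model underlies overlapping clustering (Banerjee et al. 2005), latent feature models (Broderick et al. 2013), and factorization with binary components (Slawski et al. 2013).

Tatti (2023) studied the case where the ones in each row of $S$ form a single segment. Using Subset-Sum, he showed that the error is inapproximable already for $n=1$. He also showed that $2k-1$ disjoint segments can express any such decomposition with $k$ rows. A dynamic program therefore matches the optimal error at the price of doubling the number of rows. His paper closes by suggesting weaker constraints on $S$, one example being $\ell$ segments per row. The segmentation argument then needs $2\ell k+1$ rows, and for unrestricted rows it gives nothing.

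This leaves a basic question about the model: *how many binary rows does a polynomial-time algorithm need in order to do as well as the best $k$ rows?*

One can compute a rank-$k$ SVD and write its coefficients in binary, but the number of rows then grows with the numerical range of the data. The difficulty is visible with one row and no noise. We are given numbers that are subset sums of $k$ unknown weights, and we must find a short list of weights that generates them. Even here we know of no earlier polynomial-time algorithm that guarantees $\mathrm{poly}(k)$ weights.

We show that the answer is quadratic in $k$. Table 1 lists the results.

**Table 1** Number of rows needed to match, in polynomial time, the optimal error with $k$ rows

| Rows of $S$ | Sufficient | Not sufficient, assuming LWE |
|---|---|---|
| One segment | $2k-1$ (Tatti 2023) | |
| $\ell$ segments | $2\ell k+1$ (same argument) | $\ell^{1/2-\epsilon}k$ (Proposition 3.2) |
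| Unrestricted | $\mathcal O(k^2+k\log m)$ (Proposition 5.1) | $k^{2-\epsilon}$ (Corollary 3.1) |
| Unrestricted, no noise | $\mathcal O(k^2)$ (Corollary 4.1) | $k^{2-\epsilon}$ (Corollary 3.1) |
| Unrestricted, no noise, $n=1$, positive integer $W$ | $\mathcal O(k^2\log^2k)$ (Proposition 6.1) | $k^{2-\epsilon}$ (Corollary 6.1) |

The upper bound makes no assumption on the noise or on the rank or conditioning of $W$, and it loses nothing in the error. The algorithm does not try to recover the optimal factors. It selects $\mathcal O(k)$ columns of the rounded data and uses lattice reduction to express every other column through them, with $\mathcal O(k)$-bit coefficients. Lattice reduction loses an exponential factor, but we pay only its logarithm, since each bit costs one row.

The lower bound shows that this loss is inherent. An algorithm using $k^{2-\epsilon}$ rows would solve the learning with errors problem (LWE) for parameters where it is believed to be hard. In the other direction, better lattice algorithms would reduce the number of rows (Proposition 5.2). We also prove that NP-hardness cannot replace the lattice assumption unless NP = coNP (Proposition 5.3).

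Section 2 defines the problem and Sect. 3 proves the lower bounds. Sections 4, 5 and 6 contain the algorithms. Earlier work is discussed in Sect. 7, and open problems in Sect. 8.

## 2 Preliminaries and problem definition

The input $X$ is an integer matrix of size $n\times m$; rational data can be scaled to this form. Running times count bit operations, and logarithms have base 2. We write $X_{\cdot j}$ for column $j$, $X_T$ for the submatrix with column set $T$, and $J$ for an all-ones matrix. Floors are applied entrywise.

**Problem 2.1** (BinDcmp) Given $X$ and an integer $k$, find $S\in\{0,1\}^{k\times m}$ and $W\in\mathbb R^{n\times k}$ minimizing the error $\|X-WS\|_F^2$.

We denote the minimum by $\mathrm{OPT}(X,k)$, and call a decomposition *exact* if its error is 0. For a fixed $S$, the best $W$ is found by least squares. In particular, $S$ gives an exact decomposition if and only if its row space contains the rows of $X$. We then say that $S$ *spans* $X$. The identity matrix spans every $X$, and $\mathrm{OPT}$ is non-increasing in $k$, so for the algorithms we may assume $2\le k\le m$.

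We will repeatedly turn small integers into binary rows.

**Lemma 2.1** *Let $B$ be a positive integer and let $Z$ be an $r\times m$ integer matrix with entries in $[-B,B]$. Then $Z+BJ=DS$, where $D$ is a non-negative integer matrix and $S$ is binary with $r\lceil\log(2B+1)\rceil$ rows.*

**Proof** The entries of $Z+BJ$ lie in $[0,2B]$. For each row and each binary digit position, let $S$ have a row holding those digits. The matrix $D$ holds the corresponding powers of 2. □

We write $\mathrm{Slice}(Z,B)$ for this $S$ together with an all-ones row. It spans $Z$.

## 3 Hardness of BinDcmp

Let $\kappa$ be a dimension, let $b=b(\kappa)\le\kappa$ be an efficiently computable positive integer, and put $q=2^b$. Let $\chi$ be the centered Gaussian distribution with standard deviation $\kappa$, rounded to the nearest integer. We represent residues modulo $q$ by $0,\dots,q-1$.

**Assumption** $\mathrm{LWE}(b)$. Let $A\in\mathbb Z_q^{\kappa\times\kappa}$ and $u\in\mathbb Z_q^\kappa$ be uniform, and let $s,e\sim\chi^\kappa$, all independent. No randomized polynomial-time algorithm distinguishes $(A,\,As+e \bmod q)$ from $(A,u)$ with advantage $1/\mathrm{poly}(\kappa)$ for all large $\kappa$.

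This is the short-secret form of LWE (Regev 2009), and it follows from the usual form (Applebaum et al. 2009). Refuting it would give a polynomial-time quantum algorithm that approximates the length of the shortest vector in every $\kappa$-dimensional lattice within a factor $q\cdot\mathrm{poly}(\kappa)$ (Regev 2009; Peikert et al. 2017). Polynomial-time lattice reduction achieves only factors $2^{\kappa^{1-o(1)}}$.

By *LWE with subexponential modulus* we mean that $\mathrm{LWE}(\lceil\kappa^c\rceil)$ holds for every constant $0<c<1$. By *LWE with polynomial modulus* we mean that $\mathrm{LWE}(a\lceil\log\kappa\rceil)$ holds for every positive integer $a$.

Throughout this section we put
$$L=\kappa b,\qquad B=\kappa^3,\qquad k=3\kappa\lceil\log(2B+1)\rceil\in\Theta(\kappa\log\kappa),$$
and $m$ is polynomially bounded in $\kappa$.

Consider pairs $(A,V)$, where $A$ is uniform and $V\in\mathbb Z_q^{\kappa\times m}$. In a *uniform* pair, $V$ is uniform and independent of $A$. In a *planted* pair, $V=(AP+N)\bmod q$, where $P$ and $N$ have independent entries from $\chi$. From either kind of pair we compute, over the integers,
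$$M=[\,A\;\;I\;\;qI\,],\qquad X=V+B\,MJ,\qquad x=(1,q,\dots,q^{\kappa-1})\,X ,$$
where $J$ has size $3\kappa\times m$. The entries of $X$ are positive and at most $3\kappa^4q$. The entries of the single row $x$ are positive and have $\mathcal O(L)$ bits. Any $S$ that spans $X$ also spans $x$.

We first show that planted pairs have small decompositions and that uniform pairs do not.

**Lemma 3.1** *For a planted pair, with probability $1-o(1)$, both $X$ and $x$ have an exact decomposition with $k$ rows and non-negative integer weights.*

**Proof** By the Gaussian tail bound and a union bound, with probability $1-o(1)$ all entries of $P$ and $N$ lie in $[-\kappa^2,\kappa^2]$. The entries of $AP+N$ then have absolute value at most $\kappa^3(q-1)+\kappa^2\le Bq$. Hence $H=\lfloor(AP+N)/q\rfloor$ has entries in $[-B,B]$.

Stack $P$, $N$ and $-H$ into a $3\kappa\times m$ matrix $Z$. Then $V=MZ$, and so $X=M(Z+BJ)$. Lemma 2.1 gives $X=(MD)S$, where $S$ has $k$ rows and $MD$ is a non-negative integer matrix. Multiplying by $(1,q,\dots,q^{\kappa-1})$ proves the claim for $x$. □

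**Lemma 3.2** *Let $\mathcal R$ be a fixed family of at most $2^h$ binary rows of length $m$, and let $K\le mL/(2h+2L)$ be an integer. For a uniform pair, the probability that $x$ is spanned by some $K$ rows of $\mathcal R$ is at most $2^{-mL/2}$.*

**Proof** Fix $A$. The entries of $x$ are then independent and uniform on a fixed interval of $2^L$ integers. A point in a given subspace of dimension at most $K$ is determined by a fixed set of at most $K$ coordinates. The subspace therefore contains at most $2^{KL}$ of the $2^{mL}$ possible rows $x$. There are at most $2^{Kh}$ choices of rows, so the probability is at most $2^{K(h+L)-mL}$. □

**Lemma 3.3** *Assume $\mathrm{LWE}(b)$. No randomized polynomial-time algorithm distinguishes planted pairs from uniform pairs with advantage $1/4$ for all large $\kappa$.*

**Proof** Suppose that such an algorithm exists, and let $(A,v)$ be an LWE challenge. Pick $j\in\{1,\dots,m\}$ uniformly. Generate the first $j-1$ columns of $V$ as in a planted pair, use $v$ as column $j$, and draw the remaining columns uniformly. Run the algorithm on $(A,V)$. The differences in acceptance probability telescope over $j$, so this test has advantage at least $1/(4m)$. □

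**Proposition 3.1** *Assume $\mathrm{LWE}(b)$. No randomized polynomial-time algorithm can, given $\kappa$ and a row $x$ of $L$ positive integers with $\mathcal O(L)$ bits each, distinguish with probability $2/3$ between the following cases:*

1. *$x$ has an exact decomposition with $k$ rows and non-negative integer weights;*
2. *$\mathrm{OPT}(x,\lfloor L/4\rfloor)>0$.*

*The same holds for $\kappa\times L$ matrices with positive entries at most $3\kappa^4 2^b$.*

**Proof** Set $m=L$. By Lemma 3.1, planted pairs give Case 1 with probability $1-o(1)$. By Lemma 3.2 with $\mathcal R=\{0,1\}^L$ and $h=L$, uniform pairs give Case 2 with probability $1-o(1)$. Both statements apply to $X$ as well as to $x$. The algorithm would thus have advantage $1/3-o(1)$, contradicting Lemma 3.3. □

We say that an algorithm has a *finite guarantee* if, with probability at least $2/3$, its error is at most $\alpha(X,k)\,\mathrm{OPT}(X,k)$ for some finite function $\alpha$.

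**Corollary 3.1** *Assume LWE with subexponential modulus, and let $\epsilon>0$. No randomized polynomial-time algorithm for BinDcmp has a finite guarantee while using at most $k^{2-\epsilon}$ rows, or while using at most $m^{1/2-\epsilon}k$ rows. This holds even for $n=1$ and $m\le k^2$.*

**Proof** Take $b=\lceil\kappa^c\rceil$. Then $m=L\le k^2$, and $L/4\ge k^{1+c}/\log^2k$ for large $\kappa$. If $c$ is close enough to 1, both row bounds are eventually at most $L/4$. In Case 1 of Proposition 3.1 the algorithm must return a matrix that spans $x$, and in Case 2 it cannot. We can test which happened by Gaussian elimination. □

Since $m\le k^2$, allowing an additional factor $\mathrm{polylog}(m)$ does not help. A more conservative assumption rules out every constant factor, even for small entries.

**Corollary 3.2** *Assume LWE with polynomial modulus. For every constant $C$, no randomized polynomial-time algorithm has a finite guarantee while using at most $Ck$ rows. This holds even if the entries are bounded by a polynomial in $k$, whose degree depends on $C$.*

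**Proof** Use the matrix version of Proposition 3.1 with $b=a\lceil\log\kappa\rceil$. The value of $k$ does not depend on $a$, so $L/4\ge Ck$ when $a$ is large enough. □

Next we return to column-coherent rows. Call a binary row *$\ell$-coherent* if its ones form at most $\ell$ segments. If $S$ has $k'$ such rows, the columns of $WS$ change at most $2\ell k'$ times. The optimal segmentation into $2\ell k'+1$ segments (Bellman 1961) is therefore at least as good. We show that a loss polynomial in $\ell$ is unavoidable, even when $\ell$ is much smaller than $k'$.

**Proposition 3.2** *Assume LWE with subexponential modulus, and let $\epsilon,\eta>0$. No randomized polynomial-time algorithm can do the following. Given $k'$, $\ell\le (k')^\eta$, and a row $x$ spanned by $k'$ rows that are $\ell$-coherent, find at most $\ell^{1/2-\epsilon}k'$ rows that are $\ell$-coherent and span $x$.*

**Proof** Choose $c<1$ with $c/(1+c)>1/2-\epsilon$. Set $b=\lceil\kappa^c\rceil$, $p=\kappa^{\lceil2/\eta\rceil}$, $m=pL$, $\ell=L$ and $k'=pk$. Then $\ell\le\kappa^2\le(k')^\eta$.

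For a planted pair, split each of the $k$ rows from Lemma 3.1 into $p$ rows, each supported on a block of $L$ consecutive columns. The resulting $k'$ rows are $\ell$-coherent and span $x$.

There are at most $(m+1)^{2\ell}$ rows that are $\ell$-coherent. For a uniform pair, Lemma 3.2 with $h=2L\log(m+1)$ shows that, with probability $1-o(1)$, more than $m/(6\log(m+1))$ of them are needed to span $x$. The ratio of this number to $k'$ is
$$\frac{L}{6k\log(m+1)}\in\Omega\!\left(\kappa^c/\log^2\kappa\right).$$
Since $\ell\in\Theta(\kappa^{1+c})$, the ratio exceeds $\ell^{1/2-\epsilon}$ for large $\kappa$. Running the algorithm and checking its output would contradict Lemma 3.3. □

## 4 Greedy algorithm

In this section we find an exact decomposition of an integer matrix that is close to having one with $k$ rows.

We say that an integer matrix $Y$ with $m$ columns is *$k$-close* if it has at most $k$ rows and $Y=WS+E$, where $W$ is real, $S\in\{0,1\}^{k\times m}$, and $|E_{ij}|\le2$ for all $i,j$.

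For a positive integer $\rho$, a set $T$ of columns is *$\rho$-dissociated* if $Y_Ta\ne0$ for every non-zero integer vector $a$ with entries in $[-\rho,\rho]$. The key observation is that such sets are small, however large the entries of $Y$ are.

**Lemma 4.1** *A $k$-close matrix has no $\rho$-dissociated set of $d$ columns if*
$$\text{(a)}\ \ \rho=\lceil\sqrt k\rceil,\ d=20k,\qquad\text{or}\qquad\text{(b)}\ \ \rho=1,\ d=12k\lceil\log 2k\rceil .$$

**Proof** Suppose that $T$ is such a set. The $(\rho+1)^d$ integer vectors $Y_Ta$ with $a\in\{0,\dots,\rho\}^T$ are then distinct. Write $Y_Ta=W(S_Ta)+E_Ta$. The vector $S_Ta$ takes at most $(\rho d+1)^k$ values. Once it is fixed, each of the at most $k$ coordinates of $Y_Ta$ is an integer in a fixed interval of length $4\rho d$. Consequently,
$$(\rho+1)^d\le(\rho d+1)^k(4\rho d+1)^k\le(5\rho d)^{2k}.$$

In Case (a), using $k\le\rho^2$, this gives $(\rho+1)^{20}\le10^4\rho^6$. But $(\rho+1)^{20}>2^{14}\rho^6$, a contradiction.

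In Case (b), put $\lambda=\lceil\log2k\rceil$. We get $2^{6\lambda}\le60k\lambda\le30\lambda2^\lambda$. This is false, since $32^\lambda>30\lambda$ for every $\lambda\ge1$. □

To use the lemma we need short integer solutions to linear systems.

**Lemma 4.2** *There is a polynomial-time algorithm $\mathrm{Solve}(G,y)$ that takes an integer matrix $G$ with at most $d$ columns and an integer vector $y$, and decides whether $Gz=y$ has an integer solution. If so, it returns one whose Euclidean norm is at most $\gamma(d)=2^{d/2}$ times the minimum.*

**Proof** The Hermite normal form (Kannan and Bachem 1979) decides solvability in polynomial time. It also gives a solution $z_0$ and a basis of the lattice $\Lambda$ of integer vectors in $\ker G$. The solutions are the vectors $z_0-v$ with $v\in\Lambda$.

The nearest plane algorithm (Babai 1986), run on an LLL-reduced basis (Lenstra et al. 1982), finds in polynomial time a $v\in\Lambda$ with $\|z_0-v\|\le2^{d/2}\operatorname{dist}(z_0,\Lambda)$. If $z_0$ lies outside the span of $\Lambda$, we first project it onto the span. This preserves the bound by Pythagoras' theorem. □

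Algorithm 1 scans the columns and maintains a set $T$. It tries to express each column through $Y_T$, and adds the column to $T$ if it cannot. The factor $\rho!$ acts as a common denominator for all the columns. When $T$ is empty, the system is solvable only for a zero column.

**Algorithm 1:** $\mathrm{Cover}(Y,\rho,d)$, expresses all columns of $Y$ through fewer than $d$ of them.

```
Γ ← ⌈γ(d)⌉ · d · ρ · ρ!;   T ← ∅;
foreach j = 1, ..., m do
    z ← Solve(Y_T, ρ! · Y_·j);
    if z exists and ‖z‖ ≤ Γ then
        C_·j ← z;
    else
        add j to T;
        C_·j ← ρ! times the unit vector indexed by j;
        if |T| = d then fail;
return C, with rows indexed by T and missing entries set to 0;
```

**Proposition 4.1** *If Cover does not fail, then $\mathrm{Slice}(C,\Gamma)$ spans $Y$ and has $\mathcal O(d\log\Gamma)$ rows. If $Y$ is $k$-close and $(\rho,d)$ is as in Lemma 4.1, then Cover does not fail.*

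**Proof** By construction, $Y_TC=\rho!\,Y$. Moreover, $C$ is an integer matrix with fewer than $d$ rows and entries in $[-\Gamma,\Gamma]$. The rows of $Y$ lie in the row space of $C$, so Lemma 2.1 proves the first claim.

For the second claim, by Lemma 4.1 it is enough to show that $T$ stays $\rho$-dissociated. Suppose that $T$ is $\rho$-dissociated when column $j$ is examined, but $T\cup\{j\}$ is not. Then
$$a_jY_{\cdot j}+Y_Ta=0$$
for some integers in $[-\rho,\rho]$ that are not all zero. Since $T$ is $\rho$-dissociated, $a_j\neq0$. Thus $a_j$ divides $\rho!$, and $z^*=-(\rho!/a_j)\,a$ is an integer solution of $Y_Tz=\rho!\,Y_{\cdot j}$. It satisfies $\|z^*\|\le d\rho\,\rho!$. By Lemma 4.2, Solve returns a solution of norm at most $\Gamma$, and $j$ is not added. □

With the parameters of Case (a), we have $\log\rho!\in\mathcal O(\sqrt k\log k)$, and hence $\log\Gamma\in\mathcal O(k)$. Cover then runs in polynomial time and yields $\mathcal O(k^2)$ rows.

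**Corollary 4.1** *If $\mathrm{OPT}(X,k)=0$, then an exact decomposition with $\mathcal O(k^2)$ rows can be found in deterministic polynomial time.*

**Proof** The rank of $X$ is at most $k$. A maximal set of linearly independent rows of $X$ forms a $k$-close matrix $Y$, with $E=0$. Any matrix that spans $Y$ also spans $X$. □

## 5 Algorithm for arbitrary data

### 5.1 Matching the optimal error

Suppose that we know a scale $\delta$ for which $\delta^2$ is close to $\mathrm{OPT}(X,k)$. We project $X$ onto its top $k$ singular directions and measure the coordinates in units of $\delta$. Their integer parts form a $k$-close matrix, which Cover represents exactly. For the fractional parts we keep $\mathcal O(\log m)$ bits. One further row pays for the rounding.

Let $\tau\le\mathrm{OPT}(X,k)$ be the error of the best real rank-$k$ approximation of $X$. We use the standard fact that an SVD can be approximated in time polynomial in the input size and the number of bits of accuracy (see, for example, Pan and Chen 1999). Precisely, given a rational $\eta>0$, we can compute in polynomial time a rational matrix $U$ with at most $k$ columns such that
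$$\|X-\Pi X\|_F^2\le\tau+\eta,\tag{1}$$
where $\Pi$ is the orthogonal projection onto the column space of $U$. By Gram–Schmidt orthogonalization and scaling by powers of 2, we may assume that the columns of $U$ are orthogonal and have norms in $[1,2)$.

**Algorithm 2:** $\mathrm{Round}(X,k,\delta)$, decomposes $X$ at scale $\delta$. The parameters $\rho$ and $d$ are as in Lemma 4.1.

```
U ← matrix satisfying Eq. 1 with η = δ²/(8m);
G ← (UᵀU)⁻¹ Uᵀ X / δ;
Y ← ⌊G⌋;   F ← ⌊6km (G − Y)⌋;
C ← Cover(Y, ρ, d), and fail if Cover fails;
S ← the rows of Slice(C, Γ) and Slice(F, 6km);
fit W by least squares;
j ← the column with the largest error;
add to S a row whose only 1 is in column j, and refit W;
return W, S;
```

**Lemma 5.1** *If $\mathrm{OPT}(X,k)\le\delta^2$, then $Y$ is $k$-close, and so Round does not fail.*

**Proof** Write $X=W^*S^*+R$, where $S^*$ has $k$ binary rows and $\|R\|_F\le\delta$. Then $G=W'S^*+E'$ for a real matrix $W'$, where
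$$|E'_{ij}|=\frac{|U_{\cdot i}^TR_{\cdot j}|}{\delta\,\|U_{\cdot i}\|^2}\le1 .$$
Taking the floor changes each entry by less than 1, and $Y$ has at most $k$ rows. Thus $Y$ is $k$-close, and Proposition 4.1 applies. □

**Lemma 5.2** *If Round does not fail, then it returns $\mathcal O(d\log\Gamma+k\log m)$ rows, and its error is at most*
$$\left(1-\frac1m\right)\left(\|X-\Pi X\|_F^2+\frac{\delta^2}{8m}\right).$$

**Proof** The number of rows follows from Proposition 4.1, Lemma 2.1 and $k\le m$.

Put $\widehat G=Y+F/(6km)$. Before the last row is added, $S$ spans $Y$ and $F$, and hence it spans $\widehat X=\delta U\widehat G$. We have $\Pi X=\delta UG$, and the entries of $G-\widehat G$ lie in $[0,1/(6km))$. Since $X-\Pi X$ is orthogonal to the columns of $U$,
$$\|X-\widehat X\|_F^2=\|X-\Pi X\|_F^2+\delta^2\|U(G-\widehat G)\|_F^2\le\|X-\Pi X\|_F^2+\frac{4km\,\delta^2}{(6km)^2}.$$
The last term is at most $\delta^2/(8m)$, and the first least squares fit is at least as good as $\widehat X$.

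Column $j$ carries at least a fraction $1/m$ of the error of this fit. The additional row can remove that error without affecting the other columns. □

We can now prove the main result.

**Proposition 5.1** *There is a deterministic polynomial-time algorithm that, given $X$ and $k$, returns $W$ and a binary matrix $S$ with $\mathcal O(k^2+k\log m)$ rows such that*
$$\|X-WS\|_F^2\le\mathrm{OPT}(X,k).$$

**Proof** Write $O=\mathrm{OPT}(X,k)$, and use the parameters of Case (a). If $X$ has rank at most $k$, first run the algorithm of Corollary 4.1. If it does not fail, its output is exact and we are done. In all other cases $O>0$.

We claim that then $m^{-k}\le O\le\|X\|_F^2$. The upper bound follows by taking $W=0$. For the lower bound, take an optimal $S$ and delete its linearly dependent rows. Then
$$O=\|X\|_F^2-\operatorname{tr}\!\left(XS^T(SS^T)^{-1}SX^T\right)$$
is a positive integer multiple of $1/\det(SS^T)$. Hadamard's inequality gives $\det(SS^T)\le m^k$.

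Run Round for every $\delta=2^i$, $i\in\mathbb Z$, with $m^{-k}\le\delta^2\le4\|X\|_F^2$, and return the output with the smallest error. There are polynomially many runs, and each takes polynomial time. Every output has $\mathcal O(k^2+k\log m)$ rows.

One of the scales satisfies $O\le\delta^2<4O$. That run does not fail, by Lemma 5.1. By Lemma 5.2 and Eq. 1, its error is at most
$$\left(1-\frac1m\right)\left(\tau+\frac{\delta^2}{4m}\right)\le\left(1-\frac1m\right)\left(1+\frac1m\right)O\le O. \qquad □$$

**Corollary 5.1** *Given $X$ and an error bound $\theta\ge0$, the minimum number of binary rows achieving error at most $\theta$ can be approximated within $\mathcal O(\sqrt m)$ in polynomial time. Assuming LWE with subexponential modulus, it cannot be approximated within $m^{1/2-\epsilon}$ for any $\epsilon>0$.*

**Proof** Let $k^*$ be the minimum; the case $k^*=0$ is trivial. Apply Proposition 5.1 for every $k\le m$, and also consider the identity matrix. Among the results with error at most $\theta$, return the one with the fewest rows. The ratio is $\mathcal O(\min(k^*+\log m,\ m/k^*))\subseteq\mathcal O(\sqrt m)$. The lower bound is Corollary 3.1, with $\theta=0$. □

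### 5.2 The role of lattice problems

The quadratic term comes entirely from the factor $\gamma(d)$ in Lemma 4.2.

**Proposition 5.2** *Let $d=12k\lceil\log2k\rceil$. Suppose that we have an oracle that finds a closest lattice vector within a known factor $\gamma(d)\le 2^{d/2}$, in dimension at most $d$. Then error $\mathrm{OPT}(X,k)$ can be matched in polynomial time with*
$$\mathcal O\big(d\log(d\,\gamma(d))+k\log m\big)$$
*rows.*

**Proof** Use the oracle in Solve, and repeat the proof of Proposition 5.1 with the parameters of Case (b). Now $\Gamma=\lceil\gamma(d)\rceil d$. □

The correspondence thus holds at every exponent $0<c<1$. A closest vector algorithm with factor $2^{d^c}$ would give $\mathcal O(k^{1+c}\log^2k+k\log m)$ rows. By Proposition 3.1, an algorithm using $k^{1+c}/\log^2k$ rows would solve LWE with modulus $2^{\lceil\kappa^c\rceil}$.

We next explain why the lower bound does not start from an NP-hard problem. For a constant $C$, let $\mathrm{Gap}_C$ be the following promise problem. Given $X$, $k$ and a rational $\theta\ge0$, distinguish $\mathrm{OPT}(X,k)\le\theta$ (yes) from $\mathrm{OPT}(X,K)>\theta$ (no), where $K=\lceil Ck(\log^2k+\log m)\rceil$.

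We need a theorem of Aharonov and Regev (2005). There are a constant $c_0\ge1$ and a polynomial-time verifier that takes a full-rank lattice in $\mathbb R^t$, a target $z_0$ and a radius $r$. It accepts some certificate if the distance from $z_0$ to the lattice exceeds $c_0\sqrt t\,r$, and it accepts none if the distance is at most $r$.

The theorem extends to lattices of lower rank. Add mutually orthogonal basis vectors that are orthogonal to the lattice and longer than $2\|z_0\|$. This does not change the distance.

**Proposition 5.3** *For a large enough constant $C$, the problem $\mathrm{Gap}_C$ is in coNP. Hence it is not NP-hard under many-one reductions unless NP = coNP.*

**Proof** We describe a verifier for no-instances, using $\rho=1$ and $d$ as in Case (b).

If $\theta=0$, the verifier accepts when $X$ has rank above $k$. Otherwise it takes $Y$ to be a maximal set of linearly independent rows of $X$.

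If $\theta>0$, the verifier chooses a power of two $\delta$ with $\theta\le\delta^2<4\theta$, and computes $\Pi$ and $Y$ as in Round. It accepts when $\|X-\Pi X\|_F^2>\theta+\delta^2/(8m)$, which by Eq. 1 implies $\tau>\theta$.

If the verifier has not yet accepted, it expects a sequence of $d$ columns of $Y$. For each column, it expects a certificate that the column is not an integer combination of the preceding ones with a coefficient vector of norm at most $d$. It can check directly whether any integer combination exists. If one does, it applies the Aharonov–Regev verifier, with radius $d$, to $\Lambda$ and $z_0$ from the proof of Lemma 4.2.

Consider a yes-instance. The verifier does not accept early, and $Y$ is $k$-close, by Lemma 5.1 or the proof of Corollary 4.1. An accepted sequence would be 1-dissociated, because a relation with coefficients in $\{-1,0,1\}$ expresses its last column through the preceding ones with norm at most $\sqrt d$. By Lemma 4.1, no such sequence exists.

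Now consider a no-instance that is not accepted early. Run Cover with a solver that returns shortest solutions, and with threshold $\Gamma=\lceil c_0d\rceil d$. Suppose that it does not fail. If $\theta=0$, Proposition 4.1 gives an exact decomposition. If $\theta>0$, Lemma 5.2 gives one with error at most
$$(1-1/m)\big(\theta+\delta^2/(4m)\big)\le\theta .$$
In both cases there are $\mathcal O(d\log d+k\log m)$ rows, which is at most $K$ for large $C$. This is a contradiction, so Cover fails.

It has then selected $d$ columns, none of which is a combination of the preceding ones with norm at most $\Gamma\ge c_0\sqrt d\cdot d$. The required certificates therefore exist. □

## 6 Algorithm for positive weights

The weights produced so far may be negative or fractional. For a single row and no noise, requiring positive integer weights gives a problem that Collins et al. (2007) studied in connection with radiation therapy.

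**Problem 6.1** (GenSet) Given positive integers $x_1<\dots<x_m$, find a smallest set of positive integers such that every $x_j$ is the sum of one of its subsets.

We may work with multisets of non-negative integers. Zeros can be deleted, and two copies of $w$ can be replaced by $w$ and $2w$ without losing a subset sum. Applying this to the smallest repeated value first turns a multiset into a set, of no larger size, in polynomially many steps.

Cover gives coefficients of both signs. To remove the negative ones, we make the generators much smaller than the number being represented. We can then afford to shift all the coefficients upwards.

**Proposition 6.1** *If a generating set of size $k\ge2$ exists, then one of size $\mathcal O(k^2\log^2k)$ can be found in deterministic polynomial time.*

**Proof** The row $(x_1,\dots,x_m)$ is $k$-close. Run Cover on it with the parameters of Case (b). If $k$ is unknown, try $k=2,3,\dots$ until Cover succeeds. Let $y_1<\dots<y_r$, where $r<d$, be the selected numbers. Note that $y_1=x_1$.

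Let $R$ be the smallest power of 2 with $R\ge4d\Gamma$. For $t\le r$, let $u_t$ be the largest of $1,R,R^2,\dots$ satisfying $Ru_t\le y_t$, or $u_t=1$ if there is none. The sequence $u_t$ is non-decreasing, and $y_t<R^2u_t$. For $i\le t$, define
$$g_{it}=y_i\bmod u_t,\qquad o_t=\Big(-\Gamma\sum_{i\le t}g_{it}\Big)\bmod u_t .$$
For a fixed $i$, the number $g_{it}$ takes at most three values. Indeed, either $u_t\in\{u_i,Ru_i\}$, or $u_t\ge R^2u_i>y_i$ and then $g_{it}=y_i$.

We output the multiset consisting of

- $2^eg$, for each $i$, each of these at most three values $g$, and $0\le e<\log R$;
- $2^eu_t$, for each $t$ and $0\le e<3\log R$;
- $o_t$, for each $t$.

Its size is at most $d(6\log R+1)\in\mathcal O(d^2)=\mathcal O(k^2\log^2k)$.

Let $x$ be an input number, and let $t$ be the largest index with $y_t\le x$. Cover scans the numbers in increasing order, so $x=\sum_{i\le t}z_iy_i$ for integers $|z_i|\le\Gamma$. Put
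$$v=x-o_t-\sum_{i\le t}(z_i+\Gamma)\,g_{it}.$$
By the definitions of $g_{it}$ and $o_t$, the number $v$ is divisible by $u_t$. Moreover, $v\le x\le d\Gamma y_t<R^3u_t$.

We also have $v\ge0$. If $u_t=1$, then $v=x$. Otherwise, the subtracted terms sum to at most $(1+2d\Gamma)u_t\le Ru_t\le y_t\le x$.

Thus
$$x=o_t+\sum_{i\le t}(z_i+\Gamma)\,g_{it}+(v/u_t)\,u_t,$$
where $0\le z_i+\Gamma<R$ and $0\le v/u_t<R^3$. Writing these coefficients in binary expresses $x$ as a subset sum of the output. □

**Corollary 6.1** *GenSet can be approximated within $\mathcal O(\sqrt{\log x_m}\,\log\log x_m)$ in polynomial time. Assuming LWE with subexponential modulus, for any $\epsilon>0$ it cannot be approximated within $(\log x_m)^{1/2-\epsilon}$, nor within $k^{1-\epsilon}$, where $k$ is the optimum.*

**Proof** The powers of 2 give a solution of size at most $1+\log x_m$, and so $k\le1+\log x_m$. Return the smaller of this solution and the one from Proposition 6.1. Its size is at most the geometric mean of the two bounds, which is $\mathcal O(k\log k\sqrt{\log x_m})$.

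For the lower bounds, use Proposition 3.1 with $b=\lceil\kappa^c\rceil$ and $c$ close to 1. The numbers have $\mathcal O(\kappa^{1+c})$ bits. In Case 1 they have a generating set of size $\mathcal O(\kappa\log\kappa)$. In Case 2 every generating set has more than $\kappa^{1+c}/4$ elements. □

## 7 Related work

Our question comes from two results of Tatti (2023): the Subset-Sum reduction for a single row (his Proposition 3.1), and the replacement of $k$ overlapping segments by $2k-1$ disjoint ones (his Proposition 6.1). Karloff et al. (2011) gave constant-factor approximations for representing a vector or a matrix exactly by few weighted intervals or rectangles. Corollary 3.2 shows that constant factors do not survive when the rows are unrestricted.

For unrestricted rows, Slawski et al. (2013) recover exact decompositions in time exponential in $k$. Kueng and Tropp (2019) do so in polynomial time under an independence condition on $S$. Both methods need the rows of $S$ to lie in the span of the rows of $X$, which generally fails when $n<k$. Yen et al. (2017) use a convex relaxation with additive guarantees that depend on the size of the weights. When the data and both factors are binary, there are parameterized algorithms (Fomin et al. 2020) and approximation schemes with running time exponential in $k$ (Velingker et al. 2023). For GenSet, Collins et al. (2007) proved NP-completeness, derived bounds on the optimum, and evaluated a greedy heuristic.

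The closest earlier use of lattices is in cryptanalysis. Nguyen and Stern (1999) recover hidden weights from random subset sums modulo a large number. Notarnicola and Wiese (2021) generalize this to hidden lattices, including a noisy variant. These works aim at recovery, and their analyses are heuristic or concern random instances. Our guarantee holds for every input, and the lattice dimension does not depend on $m$. The role of numbers with about $k^2$ bits is familiar from the subset sum algorithm of Lagarias and Odlyzko (1985). Using lattice reduction to remove a dependence on the size of the input numbers goes back to Frank and Tardos (1987).

Dissociated sets are a standard tool in additive combinatorics. A maximal dissociated subset generates the whole set with coefficients in $\{-1,0,1\}$, and its size can be bounded by counting subset sums; see Lev and Yuster (2011) and Candela and Helfgott (2015). Lemma 4.1 adapts this count to noise and to larger coefficients.

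Section 3 builds on two ideas from cryptography. Impagliazzo and Naor (1996) showed that hard subset sums are pseudorandom. Lyubashevsky et al. (2010) related subset sum to LWE by reading integers as vectors of base-$q$ digits. Lemma 3.3 is the standard hybrid argument.

## 8 Concluding remarks

We studied how many binary rows a polynomial-time algorithm needs to match the best decomposition with $k$ rows. With consecutive ones, twice as many rows are enough. Without this constraint, $\mathcal O(k^2+k\log m)$ rows are enough, and the exponent 2 is optimal under LWE with subexponential modulus. Column coherence therefore has a computational benefit in addition to making the rows easier to interpret.

These are worst-case results, and we have not evaluated the algorithms experimentally. The nearly quadratic lower bound uses entries with many bits. For exact decompositions this is unavoidable, since slicing a row basis with $b$-bit entries gives $\mathcal O(kb)$ rows. Proposition 3.1 shows that, under $\mathrm{LWE}(b)$, this simple method is optimal up to a factor $\mathcal O(\log k)$.

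Two gaps remain. We do not know whether the term $k\log m$ is needed for noisy data. For $\ell$-coherent rows, the necessary increase in the number of rows lies between $\ell^{1/2-\epsilon}$ and about $2\ell$, and its exponent is open.
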